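# User-Level Privacy at Constant Cost for RL with Decision-Estimation Coefficients: No-Regret, PAC, and Reward-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Mei & Bai (2022) showed that one algorithm, E2D-TA, has regret $T\,\overline{\mathrm{dec}}_\gamma(\mathcal M)+O(\gamma\log|\mathcal M|)$ on every finite model class $\mathcal M$, where $\overline{\mathrm{dec}}_\gamma$ is the Decision-Estimation Coefficient (DEC). We prove that this bound can be attained, up to a constant factor, by an algorithm that is Rényi differentially private at the *user level*. All episodes of a user are protected together, however many there are. If users arrive at random, a population of $O(\log|\mathcal M|)$ users suffices for every horizon $T$. If they arrive in an arbitrary order with at most $m$ episodes each, the regret grows only by an additive $O(m\log|\mathcal M|)$. At any fixed Rényi order, our dependence on the privacy budget is optimal up to a constant, and the additive term is necessary up to a logarithm. The results extend to PAC learning, reward-free learning, and the constrained DEC. They follow from a new private forecaster that reuses all past data in every round and charges each user only for the quadratic variation of a published score.

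## 1 Introduction

A central goal of reinforcement learning (RL) theory is to find a single algorithm that is sample-efficient on all tractable problems. Foster et al. (2021) introduced the DEC for this purpose, along with the Estimation-to-Decisions (E2D) meta-algorithm. Chen, Mei & Bai (2022, Theorem 2), henceforth CMB, combined E2D with tempered exponential weights and proved that, with probability at least $1-\delta$,

$$\mathbf{Reg}\le T\,\overline{\mathrm{dec}}_\gamma(\mathcal M)+10\gamma\log(|\mathcal M|/\delta).\tag{1}$$

Foster, Golowich & Han (2023) later sharpened this type of bound using the constrained DEC.

Neither result protects the people who generate the data. Private RL algorithms are known for tabular and linear problems (Vietri et al., 2020; Ngo et al., 2022), and recently for general value-function classes (He & Zhou, 2026). They treat each episode as a separate person. When people return, the standard remedy is group privacy, which divides the budget by the number $m$ of episodes per person. This multiplies the worst-case regret by $\sqrt m$, however good the episode-level algorithm is (Proposition 6). For a fixed population, $m$ is proportional to $T$, so the regret becomes linear.

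We show that this loss is avoidable. Our contributions are as follows.

- We design E2D-PA, which is user-level private and satisfies (1) up to a constant factor when users are drawn from a population of size at least $C\log(|\mathcal M|/\delta)$. Arbitrary arrivals cost an additive $O(m\log(|\mathcal M|/\delta))$. No factor of $\log T$ or $\log\log|\mathcal M|$ is lost, and likelihood ratios need not be bounded (Section 3).
- We prove lower bounds for the dependence on the privacy budget and for the additive term (Section 3.3).
- We obtain user-level private versions of the PAC and reward-free theorems of CMB, and of the constrained-DEC regret bound (Section 4). These apply to RL with low-complexity Bellman representations (Section 5).

**Related work** Appendix A discusses earlier results and the origins of the techniques we use.

## 2 Preliminaries

**Decision making with structured observations** We use the setting of CMB. The policy class $\Pi$, the observation space $\mathcal O$ and the model class $\mathcal M$ are finite. No bound depends on $|\Pi|$ or $|\mathcal O|$.

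Executing $\pi$ in a model $M$ produces $o\sim\mathsf P^M(\pi)$ and a reward vector $\mathbf r\in[0,1]^H$. Given $o$, the entries of $\mathbf r$ are independent with mean $\mathbf R^M(o)$, and $\sum_hR^M_h(o)\le1$. Let $f^M(\pi)$ be the expected total reward, and let $\mathrm{gap}^M(\pi)=\max_{\pi'}f^M(\pi')-f^M(\pi)$. We extend both linearly to $\Delta(\Pi)$.

The true model $M^\star$ belongs to $\mathcal M$. In episode $t$ the learner plays $\pi^t\sim p^t$, and $\mathbf{Reg}=\sum_{t\le T}\mathrm{gap}^{M^\star}(p^t)$. We write $P[h]$ for the expectation of $h$ under $P$, and $C$ for absolute constants.

### 2.1 DEC with randomized reference models

Let $D_{\rm H}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and let

$$D^2_{\rm RL}(M(\pi),\overline M(\pi))=D^2_{\rm H}(\mathsf P^M(\pi),\mathsf P^{\overline M}(\pi))+\mathbb E_{o\sim\mathsf P^M(\pi)}\|\mathbf R^M(o)-\mathbf R^{\overline M}(o)\|_2^2 .$$

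Abbreviate $\mathcal I(M,\mu,p)=\mathbb E_{\pi\sim p}\mathbb E_{\overline M\sim\mu}D^2_{\rm RL}(M(\pi),\overline M(\pi))$.

**Definition 1** (DEC; CMB, Definition 1). *For $\gamma>0$,*

$$\overline{\mathrm{dec}}_\gamma(\mathcal M)=\sup_{\mu\in\Delta(\mathcal M)}\ \min_{p\in\Delta(\Pi)}\ \max_{M\in\mathcal M}\ \big\{\mathrm{gap}^M(p)-\gamma\,\mathcal I(M,\mu,p)\big\}.\tag{2}$$

Taking $\mu$ to be a point mass shows that this quantity is nonnegative.

### 2.2 User-level privacy

Episode $t$ belongs to a user $i_t\in[n]$, whose label is revealed when the episode starts. Labels are public. A *response sequence* specifies, for each $t$, an arbitrary map from policies to pairs $(o,\mathbf r)$. Two response sequences are *neighbors* if they differ only in the episodes of one user.

**Definition 2** (User-level Rényi privacy; cf. Mironov, 2017). *An algorithm is $(\lambda,\rho)$-private if, for every label sequence and every pair of neighbors, the laws $\mathbb P,\mathbb P'$ of its outputs satisfy*

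$$\tfrac1{\lambda-1}\log\mathbb E_{\mathbb P'}\big[(d\mathbb P/d\mathbb P')^\lambda\big]\le\rho .$$

*The outputs are $(p^t,\pi^t)_{t\le T}$ and anything returned at the end.*

Throughout, $\lambda\ge2$ and

$$\kappa=\lambda+\sqrt{\lambda/\rho},\qquad\Lambda=\log(4|\mathcal M|/\delta).$$

A $(\lambda,\rho)$-private algorithm is $(\rho+\frac{\log(1/\delta')}{\lambda-1},\delta')$-differentially private (Mironov, 2017, Proposition 3). Take $\rho=\varepsilon/2$ and $\lambda=2+2\log(1/\delta')/\varepsilon$, with $\delta'\le1/e$. All our upper bounds then hold under user-level $(\varepsilon,\delta')$-differential privacy, with $\kappa=O(1+\log(1/\delta')/\varepsilon)$.

**Arrival models** For the regret bounds we consider two cases.

- *Random arrivals:* the labels are i.i.d. uniform on $[n]$.
- *Arbitrary arrivals:* the labels form any fixed sequence in which each user appears at most $m$ times. The learner need not know $m$.

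## 3 E2D with Private Aggregation

**Algorithm description** Our algorithm keeps the decision rule of E2D and replaces its estimator. The estimator, which we call Private Aggregation, has two parts: a forecaster that reads the data (Section 3.1), and a rule that turns published forecasts into a distribution over models (Section 3.2). It uses the temperature

$$\beta=\min\Big\{\frac1{12800},\ \frac1{16\lambda},\ \sqrt{\frac{\rho}{2560\lambda}}\Big\},\qquad\text{so that } 1/\beta\le C\kappa .\tag{3}$$

> **Algorithm 1** (E2D-PA). For $t=1,\dots,T$:
> 1. Compute $\mu^t\in\Delta(\mathcal M)$ as in Section 3.2.
> 2. Let $p^t$ attain the minimum in (2) for $\mu=\mu^t$.
> 3. Play $\pi^t\sim p^t$, observe $(o^t,\mathbf r^t)$, and draw independent bits $b^t_h\sim\mathrm{Bern}(r^t_h)$.
> 4. Run round $t$ of Algorithm 2 with the data point $\mathbf z_t=(\pi^t,o^t,b^t)$.

**Theorem 3** (E2D with Private Aggregation). *Algorithm 1 is $(\lambda,\rho)$-private. Each of the following holds with probability at least $1-\delta$.*

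*(a) Under random arrivals with $n\ge C\kappa\Lambda$,*

$$\mathbf{Reg}\le T\,\overline{\mathrm{dec}}_\gamma(\mathcal M)+C\kappa\gamma\Lambda .$$

*(b) Under arbitrary arrivals,*

$$\mathbf{Reg}\le T\,\overline{\mathrm{dec}}_\gamma(\mathcal M)+C\kappa(\gamma+m)\Lambda .$$

For fixed privacy parameters, part (a) is (1) up to a constant. The required population does not depend on $T$, although each user contributes about $T/n$ episodes.

If $\overline{\mathrm{dec}}_\gamma(\mathcal M)\le d/\gamma$, tuning $\gamma$ gives regret $O(\sqrt{\kappa dT\Lambda})$ in case (a), and $O(\sqrt{\kappa dT\Lambda}+\kappa m\Lambda)$ in case (b). By comparison, group privacy gives at best order $\sqrt{m\,dT\log|\mathcal M|}$.

**Proof overview** The theorem follows from a private counterpart of CMB's Lemma 3. Let $\widetilde M(\pi)$ be the law of $(o,b)$ under $M$. This law is determined by $M$, because given $o$ the bits are independent with mean $\mathbf R^M(o)$.

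**Lemma 4** (Online estimation guarantee for Private Aggregation). *Suppose Step 2 is replaced by any rule that computes $p^t$ from $\mu^1,\dots,\mu^t$. The resulting algorithm is $(\lambda,\rho)$-private, even if every $\mu^t$ is published.*

*Let $E=2000\Lambda/\beta$. With probability at least $1-\delta$, there is a set $U$ of users such that*

$$\sum_{t:\,i_t\notin U}\mathbb E_{\pi\sim p^t}\mathbb E_{M\sim\mu^t}D_{\rm H}^2\big(\widetilde M^\star(\pi),\widetilde M(\pi)\big)\le E.\tag{4}$$

*Here $U=\emptyset$ under random arrivals with $n\ge2E$, and $|U|\le E$ under arbitrary arrivals.*

Thus, even under arbitrary arrivals, the non-private guarantee holds up to a factor $O(\kappa)$ for all but $O(\kappa\Lambda)$ users. The proofs are in Appendix C.

### 3.1 A private forecaster

Let $\mathcal Z$ be a finite data space. For $z\in\mathcal Z^t$, the *record* $z[i]$ is the subsequence belonging to user $i$. We write $\mathbf z$ for the actual data and $z$ for a generic data set.

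The forecaster is built from a non-private *base forecaster* $q_t(z_t\mid z_{<t})$. Before seeing $\mathbf z_t$, it announces a distribution $\overline P_t(\cdot\mid\xi)$ on $\mathcal Z$ for every possible past record $\xi$ of user $i_t$. Composing these kernels over the episodes of user $i$ up to time $t$ gives a law $\overline P_{i,t}$ on that user's records.

After each round, the forecaster publishes a critic of its own past forecasts. A *critic* at time $t$ is a tuple $g=(g_i)_{i\in[n]}$, where $g_i$ maps the possible records of user $i$ to $[-1,1]$. With $\psi(x)=2x-x^2$, its score is

$$\Phi_t(g;z)=\sum_{i}\Big(\psi\big(g_i(z[i])\big)-\overline P_{i,t}\big[2g_i+g_i^2\big]\Big).$$

A large score is evidence that the forecasts were wrong. A function of an earlier record is viewed as a function of a later record by ignoring the new entries. This does not change the score of a critic.

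> **Algorithm 2** (Private forecaster). Set $w_0=1$, $y^0=0$ and $c^0=0$. In round $t$:
>
> 1. Let $v_t(z)=w_{t-1}(z_{<t})\,q_t(z_t\mid z_{<t})$ for $z\in\mathcal Z^t$. Let $\overline P_t(\cdot\mid\xi)$ be the conditional law of $z_t$ given $z_{<t}[i_t]=\xi$ under $v_t$. Choose it arbitrarily if $\xi$ has zero mass.
> 2. Let $G_t$ be the set of critics with $g_i(\xi)=y_i^{t-1}(\xi)$ whenever $c_i^{t-1}(\xi)\ge16$. For $g\in G_t$, put
> $$A_g(z)=\exp\big(\beta[\Phi_t(g;z)-\Phi_t(y^{t-1};z)]\big),\qquad B_g(z)=\sqrt{A_{(g+y^{t-1})/2}(z)} .$$
> 3. Choose a finitely supported distribution $\nu_t$ on $G_t$ whose averages $A_\nu=\mathbb E_{\nu_t}A_g$ and $B_\nu=\mathbb E_{\nu_t}B_g$ satisfy
> $$\sum_zv_t(z)A_g(z)\frac{B_\nu(z)}{A_\nu(z)}\le\sum_zv_t(z)B_\nu(z)\quad\text{for all }g\in G_t.\tag{5}$$
> 4. Publish $y^t\sim Q_t(\cdot\mid\mathbf z_{\le t})$, where $Q_t(g\mid z)=\nu_t(g)A_g(z)/A_\nu(z)$.
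> 5. Set $w_t=v_tA_{y^t}B_\nu/A_\nu$ and $c_i^t=c_i^{t-1}+(y_i^t-y_i^{t-1})^2$.

Lemma B.2 shows that Step 3 is always possible. Ties are broken by a fixed rule. Only Step 4 reads the data, and it is an exponential mechanism (McSherry & Talwar, 2007). The weights $w_t$ and counters $c^t$ are public tables, defined on all possible data sets and records.

The counters give privacy. A user's privacy loss is controlled by the realized quadratic variation of the critic on that user's record, and Step 2 caps this variation. The midpoint in $B_g$ gives accuracy. It rewards the same quadratic variation, and this reward pays both for the cap and for the reuse of data.

**Theorem 5** (Private forecasting). *Fix the labels and let $0<\beta\le1/12800$. Suppose that $\mathbf z_t\sim P_t$ given the past, where $P_t$ and the kernel $q_t$ are determined by $y^1,\dots,y^{t-1}$. Let $P_{i,t}=\bigotimes_{s\le t:\,i_s=i}P_s$. With probability at least $1-\delta$,*

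$$\sum_iD_{\rm H}^2(P_{i,T},\overline P_{i,T})\le\frac8\beta\Big(\sum_{t=1}^T\log\frac{P_t(\mathbf z_t)}{q_t(\mathbf z_t\mid\mathbf z_{<t})}+5\log\frac2\delta\Big).$$

### 3.2 From forecasts to model estimates

In Algorithm 1, $\mathcal Z=\Pi\times\mathcal O\times\{0,1\}^H$. Let $P_t^M$ be the law of $(\pi,o,b)$ when $\pi\sim p^t$ and $(o,b)\sim\widetilde M(\pi)$. We take $q_t$ to be the Bayes predictor for the uniform prior, so that

$$\prod_tq_t(z_t\mid z_{<t})=\frac1{|\mathcal M|}\sum_M\prod_tP_t^M(z_t).$$

Let $P^M_{i,t}=\bigotimes_{s\le t:\,i_s=i}P_s^M$, and define the public losses

$$L_t(M)=\sum_iD^2_{\rm H}(P^M_{i,t},\overline P_{i,t}),\qquad\ell_t(M)=L_t(M)-L_{t-1}(M).$$

Say that $M$ *fits* user $i$ at time $t$ if $D_{\rm H}^2(P^M_{i,t-1},\overline P_{i,t-1})\le1/16$. The estimate $\mu^t$ is defined as follows.

- *Random arrivals.* Set $\mu^t(M)\propto e^{-L_{t-1}(M)/2}\,\mathbf 1\{L_{t-1}(M)\le n/64\}$.
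- *Arbitrary arrivals.* Start from the uniform distribution $W_1$. Let $\mu^t$ be $W_t$ conditioned on the models that fit $i_t$. For those models, set $W_{t+1}(M)=W_t(M)e^{-\ell_t(M)/2}/\mu^t[e^{-\ell_t/2}]$. Leave the other weights unchanged.

If no model qualifies, let $\mu^t$ be uniform.

### 3.3 Lower bounds

Call an algorithm *$\tau$-stable* if changing the response in one episode changes the law of $(\pi^t)_{t\le T}$ by at most $\tau$ in total variation.

**Proposition 6** (Lower bounds for private learning).

*(a) Let $d\ge1$, $\tau\in(0,1]$, and let $k\ge\max\{45,16\log T\}$ be an integer. There is a class with $|\mathcal M|=2^k$ and $\overline{\mathrm{dec}}_\gamma(\mathcal M)\le d/\gamma$ for all $\gamma$, on which every $\tau$-stable algorithm has*

$$\max_{M^\star}\mathbb E[\mathbf{Reg}]\ge\min\Big\{\frac T4,\ \sqrt{\frac{dkT}{512\tau}}\Big\}.$$

*(b) Let $T\ge mk$, and let the first $k$ users occupy consecutive blocks of $m$ episodes. There is a class with $\log|\mathcal M|=k\log(12mk^2)$ and $\overline{\mathrm{dec}}_\gamma(\mathcal M)\le1/\gamma$ for all $\gamma$, on which every $(2,1)$-private algorithm has $\max_{M^\star}\mathbb E[\mathbf{Reg}]\ge mk/2$.*

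By Pinsker's inequality, a $(\lambda,\rho)$-private algorithm is $\sqrt\rho$-stable. So for fixed $\lambda$ and $\rho\le1$, part (a) matches the rate $\sqrt{\kappa dT\log|\mathcal M|}$ up to a constant. An episode-level $(\varepsilon/m,\delta'/m)$-private algorithm with $\varepsilon\le1$ is $O(1/m)$-stable, so part (a) also shows that group privacy loses a factor $\sqrt m$. Part (b) shows that the additive term $m\log|\mathcal M|$ is necessary up to a logarithm.

## 4 PAC learning, reward-free learning, and the constrained DEC

Lemma 4 allows any decision rule, so it extends to other learning goals. In this section, put $\overline m=0$ under random arrivals with $n\ge2E$, and $\overline m=m$ under arbitrary arrivals. The proofs are in Appendix D.

### 4.1 PAC and reward-free learning

The Explorative DEC of CMB is

$$\overline{\mathrm{edec}}_\gamma(\mathcal M)=\sup_\mu\min_{p_{\rm exp},p_{\rm out}}\max_M\big\{\mathrm{gap}^M(p_{\rm out})-\gamma\,\mathcal I(M,\mu,p_{\rm exp})\big\}.$$

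In reward-free learning, $\mathcal M=\mathcal P\times\mathcal R$ and only $o$ is observed. The transition class $\mathcal P$ is finite, while the reward class $\mathcal R$ is arbitrary. Their Reward-Free DEC is

$$\overline{\mathrm{rfdec}}_\gamma(\mathcal M)=\sup_{\mu\in\Delta(\mathcal P)}\min_{p_{\rm exp}}\sup_{R}\min_{p_{\rm out}}\max_{\mathsf P}\big\{\mathrm{gap}^{\mathsf P,R}(p_{\rm out})-\gamma\,\mathbb E_{\pi\sim p_{\rm exp},\overline{\mathsf P}\sim\mu}D^2_{\rm H}(\mathsf P(\pi),\overline{\mathsf P}(\pi))\big\}.$$

**Theorem 7** (Private PAC and reward-free learning). *There are $(\lambda,\rho)$-private algorithms whose outputs satisfy, respectively, with probability at least $1-\delta$,*

$$\mathrm{gap}^{M^\star}(\widehat p)\le\overline{\mathrm{edec}}_\gamma(\mathcal M)+\frac{C\kappa(\gamma+\overline m)\Lambda}T,$$

$$\sup_{R\in\mathcal R}\mathrm{gap}^{\mathsf P^\star,R}(\widehat p(R))\le\overline{\mathrm{rfdec}}_\gamma(\mathcal M)+\frac{C\kappa(\gamma+\overline m)\Lambda}T .$$

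*In the reward-free case, $\Lambda=\log(4|\mathcal P|/\delta)$.*

### 4.2 The constrained DEC

For a mixture $\overline M$ with weights $\mu$, let $f^{\overline M}=\mathbb E_{M'\sim\mu}f^{M'}$ and

$$h_p^2(M,\overline M)=\mathbb E_{\pi\sim p}D^2_{\rm H}\big(\widetilde M(\pi),\mathbb E_{M'\sim\mu}\widetilde M'(\pi)\big),\qquad h_p(\overline M,\overline M)=0.$$

Following Foster, Golowich & Han (2023), define

$$\mathrm{dec}^{\rm c}_\zeta(\mathcal M)=\sup_{\overline M}\inf_p\max\big\{\mathrm{gap}^M(p):M\in\mathcal M\cup\{\overline M\},\ h_p(M,\overline M)\le\zeta\big\}.$$

When the rewards are part of the observation, this is their definition.

**Theorem 8** (Private regret via the constrained DEC). *Let $\zeta_k=\sqrt{8E/2^k}$. There is a $(\lambda,\rho)$-private algorithm such that, with probability at least $1-\delta$,*

$$\mathbf{Reg}\le C\Big(\sum_{k=0}^{\lfloor\log_2T\rfloor}2^k\,\mathrm{dec}^{\rm c}_{\zeta_k}(\mathcal M)+\sqrt{TE}+\overline mE\Big).$$

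Under the growth condition $\mathrm{dec}^{\rm c}_{\sqrt2\zeta}\le2\,\mathrm{dec}^{\rm c}_\zeta$, the sum is at most $T\log_2(2T)\,\mathrm{dec}^{\rm c}_{4\sqrt{E/T}}$. This has the form of their non-private bound.

## 5 Instantiation: RL with Bellman representability

CMB (Proposition 12) consider classes with a Bellman representation of constant $L$ whose eluder dimension or squared star number is $\widetilde O(d)$. They bound the Explorative DEC of such a class by $\widetilde O(dH^2L^2/\gamma)$. They prove the same bound for the DEC when the representation is on-policy, and for the Reward-Free DEC when it is strong. Substituting these bounds into Theorems 3 and 7 and tuning $\gamma$ gives the following.

**Corollary 9** (Private rates under Bellman representability). *Under user-level $(\lambda,\rho)$-privacy, the on-policy case admits regret*

$$\widetilde O\big(HL\sqrt{\kappa dT\Lambda}+\kappa\overline m\Lambda\big).$$

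*An $\alpha$-optimal policy can be learned in $\widetilde O\big(\kappa\Lambda(dH^2L^2/\alpha^2+\overline m/\alpha)\big)$ episodes. For strong representations, the same holds for reward-free learning.*

**Example 10.** Consider rank-$d$ MDPs with $A$ actions and unknown features from finite classes. CMB show that one can take $L^2=2A$. With fixed privacy parameters and random arrivals, reward-free learning therefore needs $O(\Lambda)$ users and $\widetilde O(dAH^2\Lambda/\alpha^2)$ episodes. This is the non-private rate in their Example 15. $\Diamond$

## 6 Conclusion

The DEC guarantees for no-regret, PAC and reward-free learning continue to hold, up to constants, when each user's entire history is protected.

The results are information-theoretic. Algorithm 2 stores exponentially large tables, and our constants are large. We do not reduce the factor $\log|\mathcal M|$ already present without privacy. We leave open whether the same guarantees hold under pure differential privacy, and whether the factor $\log(1/\delta')$ is needed under approximate privacy.

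## References

- H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. arXiv:2302.14154, 2023.
- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117, 2024.
- F. Chen, S. Mei, Y. Bai. Unified algorithms for RL with decision-estimation coefficients: No-regret, PAC, and reward-free learning. 2022. Numbering follows the conference submission.
- F. Chen, A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
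- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215, 2023.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- A. George, L. Ramesh, A. Singh, H. Tyagi. Continual mean estimation under user-level privacy. *IEEE JSAIT*, 2024.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
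- Y. He, X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.
- R. Huang et al. Federated linear contextual bandits with user-level differential privacy. *ICML*, 2023.
- H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.
- D. Levy et al. Learning with user-level privacy. *NeurIPS*, 2021.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- D. Ngo, G. Vietri, Z. S. Wu. Improved regret for differentially private exploration in linear MDP. arXiv:2202.01292, 2022.
- X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. arXiv:2212.04680, 2022.
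- G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. arXiv:2009.09052, 2020.

## A Related work

**Decision-estimation coefficients** Our decision rules are those of Foster et al. (2021) and CMB. The use of epochs with a baseline policy in Theorem 8 follows Foster, Golowich & Han (2023). Chen et al. (2024) replace $\log|\mathcal M|$ by the logarithm of a fractional covering number for convex classes; we do not privatize that refinement. Chen & Rakhlin (2025) develop a DEC theory for local privacy, which requires a different coefficient.

**Private online learning and RL** Vietri et al. (2020), Ngo et al. (2022), Qiao & Wang (2022) and He & Zhou (2026) protect single episodes. The specialized tabular bounds are sharper than the generic DEC rate. He & Zhou work with value-function classes, so their assumptions are not comparable with ours. For the different problem of realizable prediction from $N$ experts, Asi et al. (2023) compose about $\log N$ exponential mechanisms and obtain regret $\widetilde O(\varepsilon^{-1}\log^{3/2}N)$.

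User-level privacy has been studied for batch learning (Levy et al., 2021), continual mean estimation (George et al., 2024) and linear contextual bandits (Huang et al., 2023). We know of no earlier user-level guarantee for general DEC classes.

**Techniques** Charging an individual only for the selected outcomes of repeated exponential mechanisms goes back to Gupta et al. (2010); see also Ghazi et al. (2024). Those analyses use monotone scores and charge their sum. Appendix C.1 allows signed scores and charges their squares. Retiring individuals whose budget is spent is due to Kaplan et al. (2021) and Feldman & Zrnic (2021).

Maintaining public weights that are corrected by private releases follows Hardt & Rothblum (2010). Condition (5) is modeled on the optimality condition of rate-distortion theory (Blahut, 1972). The score $\Phi_t$ is the variational form of triangular discrimination (cf. Nguyen et al., 2010). Lemma C.2 is an instance of the principle that privacy permits data reuse (Dwork et al., 2015). The rule for arbitrary arrivals is the specialists update of Freund et al. (1997).

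## B Technical tools

We use three elementary inequalities:

$$e^x\le1+x+x^2\ \ (x\le1),\qquad e^{x-x^2}\le1+x\ \ (x\ge-\tfrac12),\qquad e^{-x}\le1-\tfrac x2\ \ (0\le x\le1).$$

On $[-1,1]$, the function $\psi$ is $4$-Lipschitz and $|\psi(x)|\le3|x|$. The ranges of $\psi(x)$ and $2x+x^2$ both have length $4$.

**Lemma B.1** (CMB, Proposition B.5, applied to Bernoulli rewards). *For all $M,M',\pi$, we have $D^2_{\rm RL}(M(\pi),M'(\pi))\le5D^2_{\rm H}(\widetilde M(\pi),\widetilde M'(\pi))$.*

**Lemma B.2.** *There is a finitely supported $\nu_t$ satisfying (5).*

*Proof.* The set $G_t$ is nonempty and compact. Hence $K=\mathrm{conv}\{(A_g,B_g):g\in G_t\}$ is a compact convex subset of a finite-dimensional open positive orthant. Map $(A,B)\in K$ to the set of maximizers over $K$ of the linear functional

$$(A',B')\mapsto\sum_zv_t(z)A'(z)B(z)/A(z).$$

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. The fixed point is a finite convex combination $(A_\nu,B_\nu)$, and its maximality gives (5). $\square$

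## C Proofs for Section 3

In Sections C.1 and C.2 the labels are fixed. Since each $\nu_t$ is finitely supported, there are finitely many possible transcripts $y=(y^1,\dots,y^T)$.

Absorbing the data-free part of the score into a weight $\nu'_t$, we can write

$$Q_t(g\mid z)\propto\nu'_t(g)\exp\Big(\sum_ia^t_{i,g}(z[i])\Big),\qquad a^t_{i,g}=\beta\big(\psi(g_i)-\psi(y_i^{t-1})\big).\tag{6}$$

A counter grows by at most $4$ per round and stops growing once it reaches $16$. Therefore, for every transcript and every record $\xi$,

$$|a^t_{i,g}|\le4\beta,\qquad\sum_ta^t_{i,y^t}(\xi)^2\le16\beta^2c_i^T(\xi)\le320\beta^2.\tag{7}$$

### C.1 Privacy

Fix neighbors that differ at user $i$. Generate the bits $b^t$ using uniform random seeds, and condition on the seeds. It suffices to prove the moment bound for every value of the seeds. We prove it for the extended output $(\pi^t,y^t)_{t\le T}$, which determines all other outputs.

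The extended output determines the data $z$ and $z'$ in the two runs, and these differ only in the record of user $i$. Given the earlier outputs, $\pi^t$ has the same law in both runs. So the likelihood ratio is $\prod_t\mathrm{LR}_t$, where

$$\mathrm{LR}_t=\frac{e^{d_t(y^t)}}{\mathbb E'e^{d_t}},\qquad d_t(g)=a^t_{i,g}(z[i])-a^t_{i,g}(z'[i]),$$

and $\mathbb E'$ denotes expectation under $Q_t(\cdot\mid z')$. By (3) and (7), $\lambda|d_t|\le8\lambda\beta\le1/2$. Hence

$$\mathbb E'e^{\lambda d_t-\lambda^2d_t^2}\le1+\lambda\mathbb E'd_t\le e^{\lambda\mathbb E'd_t}\le(\mathbb E'e^{d_t})^\lambda .$$

Thus $\prod_{s\le t}\mathrm{LR}_s^\lambda e^{-\lambda^2d_s(y^s)^2}$ is a supermartingale in the second run. By (7), $\sum_td_t(y^t)^2\le1280\beta^2$ on every path. The Rényi divergence is therefore at most

$$\frac{1280\lambda^2\beta^2}{\lambda-1}\le2560\lambda\beta^2\le\rho.\qquad\square$$

### C.2 Proof of Theorem 5

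The first lemma says that, under the weights $w_t$, no admissible critic scores much higher than the published one. Let $G_0$ be the set of all critics at time $0$.

**Lemma C.1** (Invariant). *For all $t\ge0$ and $g\in G_t$,*

$$\sum_zw_t(z)\exp\big(\beta[\Phi_t(g;z)-\Phi_t(y^t;z)]\big)\le1 .$$

*In particular, $w_t$ has total mass at most $1$.*

*Proof.* At time $0$ all records are empty, and $\Phi_0(g)=-2\sum_ig_i^2\le0$. Assume the claim at time $t-1$. Then $v_t$ also has mass at most $1$.

Let $g\in G_t$ and $i=i_t$. Define a critic $g'$ at time $t-1$ by

$$g'_i(\xi)=\sum_x\overline P_t(x\mid\xi)\,g_i(\xi,x),\qquad g'_j=g_j\quad(j\ne i).$$

A value that is fixed in $G_{t-1}$ remains fixed in $G_t$ on every extension of the record. Hence $g'\in G_{t-1}$.

Jensen's inequality gives $\overline P_{i,t}[2g_i+g_i^2]\ge\overline P_{i,t-1}[2g'_i+g_i'^2]$. Put $\xi=z_{<t}[i]$ and $\eta=g_i(\xi,z_t)-g'_i(\xi)$. Then

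$$\Phi_t(g;z)-\Phi_{t-1}(g';z_{<t})\le X:=\psi(g_i(\xi,z_t))-\psi(g'_i(\xi))=(2-2g_i'(\xi))\eta-\eta^2 .$$

Under $v_t$, conditionally on $\xi$, the variable $\eta$ has mean zero. Also $|X|\le\min\{4,4|\eta|\}$. Therefore

$$\mathbb E[e^{\beta X}\mid\xi]\le1-(\beta-16\beta^2)\,\mathbb E[\eta^2\mid\xi]\le1,$$

and so $\sum_zv_te^{\beta X}\le1$. By Cauchy–Schwarz and the induction hypothesis for $g'$,

$$\sum_zv_t\sqrt{A_g}\le\Big(\sum_zv_te^{\beta X}\Big)^{1/2}\Big(\sum_zv_te^{\beta[\Phi_{t-1}(g')-\Phi_{t-1}(y^{t-1})]}\Big)^{1/2}\le1 .$$

The set $G_t$ is convex and contains $y^{t-1}$. Applying the last bound to midpoints gives $\sum_zv_tB_g\le1$ for all $g\in G_t$. Finally, by (5),

$$\sum_zw_t\frac{A_g}{A_{y^t}}=\sum_zv_tA_g\frac{B_\nu}{A_\nu}\le\sum_zv_tB_\nu\le1.\qquad\square$$

For a data set $z\in\mathcal Z^T$ and a transcript $y$, write

$$P=\prod_tP_t(z_t),\qquad q=\prod_tq_t(z_t\mid z_{<t}),\qquad Q=\prod_tQ_t(y^t\mid z_{\le t}).$$

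The joint law of the data and transcript is $PQ$. For fixed $y$, the distribution $P$ is the product of the laws $P_{i,T}$. Define the total quadratic variation

$$V(z,y)=\sum_i\big(c_i^T(z[i])+\overline P_{i,T}[c_i^T]\big).$$

The next lemma lets us treat the data as if they were drawn afresh from $P$ after $y$ is fixed, at a cost proportional to $\beta^2V$.

**Lemma C.2** (Transfer). *Let $F(z,y)\ge0$ satisfy $\sum_zPF^2\le1$ for every $y$. Then $\mathbb E[Fe^{-200\beta^2V}]\le1$.*

*Proof.* We construct distributions $\widehat Q_t$ that depend only on $y^{<t}$, and nonzero measures $U_{i,t}$ of mass at most $1$ that depend only on $y^{\le t}$. For all $z\in\mathcal Z^t$, they will satisfy

$$\prod_{s\le t}P_s(z_s)\Big(\frac{Q_s(y^s\mid z_{\le s})}{\widehat Q_s(y^s)}\Big)^2e^{-25\sum_ia^s_{i,y^s}(z[i])^2}\le\prod_iU_{i,t}(z[i]).\tag{8}$$

Start with unit mass on each empty record. In round $t$, extend the measure of user $i_t$ by an independent coordinate with law $P_t$. Call the resulting measures $U_i$, and their normalizations $u_i$. Dropping the superscript $t$ on $a$, define

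$$\widehat Q_t(g)=\frac{\nu'_t(g)}{\widehat Z}\exp\Big(\sum_iu_i[a_{i,g}-5a_{i,g}^2]\Big),$$

where $\widehat Z$ is the normalizer. Let $\bar a_i=\mathbb E_{g\sim\widehat Q_t}a_{i,g}$ and $s_i=\mathbb E_{g\sim\widehat Q_t}a_{i,g}^2$, so that $s_i\ge\bar a_i^2$.

Let $Z(z)$ be the normalizer in (6). By Jensen's inequality under $\widehat Q_t$,

$$\log\frac{Z(z)}{\widehat Z}\ge\sum_i\big(\bar a_i(z[i])-u_i[\bar a_i-5s_i]\big).$$

Put $a_i=a_{i,y^t}$ and $d_i=a_i-\bar a_i$. It follows that

$$\log\frac{Q_t(y^t\mid z)}{\widehat Q_t(y^t)}\le\sum_i\big(d_i(z[i])-u_i[d_i-5a_i^2+5s_i]\big).$$

Hence (8) holds with $U_{i,t}=U_ik_i$, where

$$k_i=\exp\big(x_i-u_i[2d_i-10a_i^2+10s_i]\big),\qquad x_i=2d_i-25a_i^2 .$$

It remains to check the mass. Since $4\beta\le1/25$, we have $|x_i|\le3|a_i|+2|\bar a_i|\le1$, and so $x_i^2\le15a_i^2+10s_i$. Therefore

$$u_i[e^{x_i}]\le\exp\big(u_i[x_i+x_i^2]\big)\le\exp\big(u_i[2d_i-10a_i^2+10s_i]\big).$$

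Thus $u_i[k_i]\le1$, which completes the construction.

Let $\widehat Q=\prod_t\widehat Q_t(y^t)$, a probability distribution on transcripts. Summing (8) over $z$ and using (7) gives $\sum_zP(Q/\widehat Q)^2e^{-400\beta^2V}\le1$. By Cauchy–Schwarz in $z$,

$$\mathbb E[Fe^{-200\beta^2V}]=\sum_y\widehat Q\sum_zP\,F\,\frac Q{\widehat Q}\,e^{-200\beta^2V}\le1.\qquad\square$$

**Proof of Theorem 5.** Write $P_i=P_{i,T}$ and $\overline P_i=\overline P_{i,T}$. With the convention $0/0=0$, define

$$g_i^\star=\frac{P_i-\overline P_i}{P_i+\overline P_i},\qquad\Delta_i=\sum_\xi\frac{(P_i(\xi)-\overline P_i(\xi))^2}{P_i(\xi)+\overline P_i(\xi)}\ge D_{\rm H}^2(P_i,\overline P_i),\qquad\Delta=\sum_i\Delta_i .$$

All three are functions of $y$.

*Step 1: $g^\star$ scores well on fresh data.* Fix $y$. Under $P$, the summands of $\Phi_T(g^\star;z)$ are independent. The $i$-th summand has mean $\Delta_i$, and $P_i[\psi(g_i^\star)^2]\le9P_i[(g_i^\star)^2]\le9\Delta_i$. With $\theta=\beta/4\le1/18$, we get

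$$\sum_zPe^{-\theta\Phi_T(g^\star;z)}\le e^{-\theta\Delta+9\theta^2\Delta}\le e^{-\theta\Delta/2}.$$

So $F_1=\exp\big(\frac\beta8\Delta-\frac\beta4\Phi_T(g^\star;z)\big)$ satisfies $\sum_zPF_1\le1$.

*Step 2: an admissible version of $g^\star$.* Let $g_i^\circ$ equal $y_i^{T-1}$ on records with $c_i^{T-1}\ge16$, and $g_i^\star$ elsewhere. Then $g^\circ\in G_T$. The indicator of the modified records is at most $c_i^T/16$, and each of the two parts of the score changes by at most $4$ on them. Hence

$$\Phi_T(g^\circ;z)\ge\Phi_T(g^\star;z)-V/4.\tag{9}$$

*Step 3: unrolling the weights.* Define the kernels $\widetilde Q_t(g\mid z)=\nu_t(g)B_g(z)/B_\nu(z)$, and let $\widetilde Q=\prod_t\widetilde Q_t(y^t\mid z_{\le t})$. The weight update gives

$$w_T=q\,\frac Q{\widetilde Q}\prod_tB_{y^t}.$$

Since $\Phi_t$ is quadratic, with $e_i=y_i^t-y_i^{t-1}$ we have

$$\log B_{y^t}=\frac\beta4\big[\Phi_t(y^t;z_{\le t})-\Phi_{t-1}(y^{t-1};z_{<t})\big]+\frac\beta8\sum_i\big(e_i(z[i])^2+\overline P_{i,t}[e_i^2]\big).$$

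The first terms telescope. The second terms sum to $\beta V/8$, because $\overline P_{i,t}$ is a marginal of $\overline P_{i,T}$. Thus

$$w_T=q\,\frac Q{\widetilde Q}\exp\Big(\frac\beta4\Phi_T(y^T;z)+\frac\beta8V\Big).$$

Lemma C.1 and Hölder's inequality give $\sum_zw_T\exp\big(\frac\beta4[\Phi_T(g^\circ;z)-\Phi_T(y^T;z)]\big)\le1$. Therefore

$$F_2=\frac qP\,\frac Q{\widetilde Q}\exp\Big(\frac\beta4\Phi_T(g^\circ;z)+\frac\beta8V\Big)$$

satisfies $\sum_zPF_2\le1$, where we set $F_2=0$ if $P=0$.

*Step 4: conclusion.* By Cauchy–Schwarz, $F=(F_1F_2)^{1/4}$ satisfies the hypothesis of Lemma C.2. By (9), wherever $P>0$,

$$F_1F_2\ge\frac qP\,\frac Q{\widetilde Q}\exp\Big(\frac\beta8\Delta+\frac\beta{16}V\Big).$$

Since $\beta/64\ge200\beta^2$, the quadratic variation pays for the transfer, and

$$\mathbb E\Big[\Big(\frac qP\,\frac Q{\widetilde Q}\,e^{\beta\Delta/8}\Big)^{1/4}\Big]\le1 .$$

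Also $\mathbb E[\widetilde Q/Q]=\sum_{z,y}P\widetilde Q=1$. Apply Markov's inequality to each of these two variables at level $\delta/2$. With probability at least $1-\delta$, we obtain $\beta\Delta/8\le\log(P/q)+5\log(2/\delta)$. $\square$

### C.3 Proof of Lemma 4

Privacy was proved in Appendix C.1. Let $D=L_T(M^\star)$. Apply Theorem 5 conditionally on the labels, with $P_t=P_t^{M^\star}$. Since $P/q\le|\mathcal M|$, with probability at least $1-\delta/2$,

$$D\le40\Lambda/\beta=E/50.\tag{10}$$

The $t$-th summand in (4) equals $\mathrm{err}_t:=\mathbb E_{M\sim\mu^t}D^2_{\rm H}(P_t^{M^\star},P_t^M)$.

**A triangle inequality** Let $i=i_t$ and $\sigma^M=(P^M_{i,t-1}\overline P_{i,t-1})^{1/2}$. Expanding $D^2_{\rm H}(P,Q)=2-2\sum\sqrt{PQ}$ gives

$$\ell_t(M)=\sum_\xi\sigma^M(\xi)\,D^2_{\rm H}\big(P_t^M,\overline P_t(\cdot\mid\xi)\big)\in[0,2].$$

In particular, each user's contribution to $L_t(M)$ is nondecreasing in $t$.

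If $M$ fits $i$, Cauchy–Schwarz gives $\|\sigma^M-\overline P_{i,t-1}\|_1\le1/4$. So if $M$ and $M'$ both fit $i$, then $\min\{\sigma^M,\sigma^{M'}\}$ has mass at least $1/2$. For every $\xi$,

$$D_{\rm H}^2(P_t^M,P_t^{M'})\le2D^2_{\rm H}\big(P_t^M,\overline P_t(\cdot\mid\xi)\big)+2D^2_{\rm H}\big(P_t^{M'},\overline P_t(\cdot\mid\xi)\big).$$

Summing this against $\min\{\sigma^M,\sigma^{M'}\}$ yields

$$D_{\rm H}^2(P_t^M,P_t^{M'})\le4\ell_t(M)+4\ell_t(M').\tag{11}$$

Since $\ell_t\in[0,2]$, we also have

$$\mu^t[e^{-\ell_t/2}]\le e^{-\mu^t[\ell_t]/4}.\tag{12}$$

**Arbitrary arrivals** Let $S$ be the set of times at which $M^\star$ fits the current user. Each $W_t$ is a probability vector, so (12) gives

$$1\ge W_{T+1}(M^\star)\ge\frac1{|\mathcal M|}\exp\Big(-\frac D2+\frac14\sum_{t\in S}\mu^t[\ell_t]\Big).$$

Thus $\sum_{t\in S}\mu^t[\ell_t]\le2D+4\log|\mathcal M|$. By (11) and (10),

$$\sum_{t\in S}\mathrm{err}_t\le12D+16\log|\mathcal M|\le E.$$

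Let $U$ consist of the users with $D^2_{\rm H}(P^{M^\star}_{i,T},\overline P_{i,T})>1/16$. Then $|U|\le16D\le E$, and every episode of a user outside $U$ lies in $S$.

**Random arrivals** Here $\mu^t$ and $p^t$ do not depend on $i_t$. Let $\mathbb E_t$ denote expectation over $i_t$ given the past, and put $X_t=\ell_t(M^\star)+\mu^t[\ell_t]\in[0,4]$.

A model with $L_{t-1}(M)\le n/64$ fits at least $3n/4$ users. So any two such models fit at least $n/2$ users in common. By (11),

$$\mathrm{err}_t\le8\,\mathbb E_tX_t\quad\text{whenever }L_{t-1}(M^\star)\le n/64.$$

On the event (10) we have $D\le n/100$, so this holds in every round.

By (12), the total unnormalized weight shrinks in round $t$ by a factor of at least $e^{\mu^t[\ell_t]/4}$. It starts at $|\mathcal M|$ and, on the event (10), ends no lower than $e^{-D/2}$. Hence $\sum_tX_t\le3D+4\log|\mathcal M|$.

Finally, $\mathbb E_te^{-X_t/4}\le e^{-\mathbb E_tX_t/8}$. Markov's inequality for the associated supermartingale shows that, with probability at least $1-\delta/2$,

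$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+8\log(2/\delta).$$

On both events, $\sum_t\mathrm{err}_t\le48D+64\Lambda\le E$. $\square$

### C.4 Proof of Theorem 3

By the choice of $p^t$ and Lemma B.1,

$$\mathrm{gap}^{M^\star}(p^t)\le\overline{\mathrm{dec}}_\gamma(\mathcal M)+5\gamma\,\mathrm{err}_t .$$

Use this bound when $i_t\notin U$, and the bound $\mathrm{gap}^{M^\star}(p^t)\le1$ otherwise. By Lemma 4, the regret is at most $T\,\overline{\mathrm{dec}}_\gamma(\mathcal M)+5\gamma E$, plus $mE$ under arbitrary arrivals. Since $E\le C\kappa\Lambda$, the theorem follows. $\square$

### C.5 Proof of Proposition 6

**(a)** Let $H=1$, and index both models and policies by $\{0,1\}^k$. Let $\mathrm{dist}$ be the Hamming distance divided by $k$. Set

$$s=\min\Big\{1,\frac k{64T\tau}\Big\},\qquad\Delta=\min\Big\{\frac12,\sqrt{\frac{ds}2}\Big\}.$$

In model $\theta$, the observation consists of $\pi$ and a signal. With probability $s$ the signal is $(j,\theta_j)$ for a uniform $j\in[k]$, and otherwise it is blank. The reward is Bernoulli with mean $\frac12+\Delta(1-4\,\mathrm{dist}(\pi,\theta))_+$.

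We have $\mathrm{gap}^\theta(\pi)\le4\Delta\,\mathrm{dist}(\pi,\theta)$. The observation laws of $\theta$ and $\theta'$ are at squared Hellinger distance $2s\,\mathrm{dist}(\theta,\theta')$. Choosing $p=\mu$ in (2) therefore gives

$$\overline{\mathrm{dec}}_\gamma(\mathcal M)\le(4\Delta-2\gamma s)_+\le\frac{2\Delta^2}{\gamma s}\le\frac d\gamma .$$

Draw $\theta$ uniformly, and let $Y=(\pi^t)_{t\le T}$. Let $\mathcal E$ be the event that $\mathrm{dist}(\pi^t,\theta)<1/4$ for some $t$. Its probability is unchanged if all rewards are replaced by fair coins, since the two environments agree until $\mathcal E$ occurs. We work in the modified environment.

Flipping $\theta_j$ changes the responses in $sT/k$ episodes on average. So it changes the law of $Y$ by at most $\tau sT/k$ in total variation. The coordinates of $\theta$ are independent, and the Jensen–Shannon divergence is at most the total variation distance. Hence

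$$I(\theta;Y)\le\sum_jI(\theta_j;Y\mid\theta_{-j})\le\tau sT\le k/64 .$$

If $\theta$ and $Y$ were independent, Hoeffding's inequality would bound the probability of $\mathcal E$ by $Te^{-k/8}\le e^{-k/16}$. By data processing,

$$\mathbb P(\mathcal E)\,\frac k{16}\le I(\theta;Y)+\log2\le\frac k{32}.$$

Thus, with probability at least $1/2$, the regret in the original environment is $\Delta T$. This gives the stated bound.

**(b)** Let $N=12mk^2$, and index both models and policies by $[N]^k$. If $\pi=\theta$, the observation is "correct" and the reward is $1$. Otherwise the reward is $0$, and the observation is $(j,\theta_j)$ for the first $j$ with $\pi_j\ne\theta_j$.

Given $\mu$, choose $\pi$ one coordinate at a time, always taking a most likely value given the prefix chosen so far. Every observation other than "correct" then has $\mu$-probability at most $1/2$. So $\mathcal I(\theta,\mu,\pi)\ge1$ for all $\theta\ne\pi$, and $\overline{\mathrm{dec}}_\gamma(\mathcal M)\le(1-\gamma)_+\le1/\gamma$.

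Draw $\theta$ uniformly. Let $\mathcal E_j$ be the event that some policy played for user $j$ agrees with $\theta$ on the first $j$ coordinates. Modify user $j$ to return a fixed dummy response to every such policy. This does not change the probability of $\bigcup_{j\le k}\mathcal E_j$, and the responses of user $j$ now depend only on $\theta_1,\dots,\theta_j$.

Consider the neighboring sequence in which user $j$ always returns the dummy response. There, the policies played for user $j$ are independent of $\theta_j$, so $\mathcal E_j$ has probability at most $m/N$. Apply $(2,1)$-privacy and Cauchy–Schwarz for each $\theta$, and then Jensen's inequality over $\theta$. This gives

$$\mathbb P(\mathcal E_j)\le\sqrt{em/N}\le\frac1{2k}.$$

So with probability at least $1/2$, none of the first $mk$ policies is optimal. $\square$

## D Proofs for Section 4

### D.1 Proof of Theorem 7

For PAC learning, let $(p^t_{\rm exp},p^t_{\rm out})$ attain the minimum defining the Explorative DEC at $\mu^t$. Play $p^t=p^t_{\rm exp}$, and output $\widehat p=\frac1T\sum_tp^t_{\rm out}$. By Lemma B.1,

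$$\mathrm{gap}^{M^\star}(p^t_{\rm out})\le\overline{\mathrm{edec}}_\gamma(\mathcal M)+5\gamma\,\mathrm{err}_t .$$

Average over $t$, bounding the at most $\overline mE$ episodes of users in $U$ by $1$.

For reward-free learning, apply Lemma 4 to the class $\mathcal P$ with zero rewards. Play the minimizing $p^t_{\rm exp}$ at $\mu^t$, and let $p^t_{\rm out}(R)$ attain the inner minimum. For every $R$,

$$\mathrm{gap}^{\mathsf P^\star,R}(p^t_{\rm out}(R))\le\overline{\mathrm{rfdec}}_\gamma(\mathcal M)+\gamma\,\mathrm{err}_t .$$

Average in the same way. In both cases the output is a function of $(\mu^t)_{t\le T}$, so it is private. $\square$

### D.2 Proof of Theorem 8

**Algorithm** Epoch $k\ge0$ has $n_k=2^k$ episodes, with the last epoch truncated at $T$. It uses a baseline $\bar p_k\in\Delta(\Pi)$, where $\bar p_0$ is arbitrary. Put $\Delta_k=\mathrm{dec}^{\rm c}_{\zeta_k}(\mathcal M)+\zeta_k$.

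In episode $t$ of epoch $k$, let $\overline M^t$ be the mixture with weights $\mu^t$, and let $\bar f^t$ be its value function. Choose $\widehat p^t$ whose constrained-DEC objective at $\overline M^t$ and radius $\zeta_k$ is at most $\Delta_k$. Play $p^t=(\widehat p^t+\bar p_k)/2$.

At the end of the epoch, select the $\lceil n_k/2\rceil$ episodes with the largest values of $\bar f^t(\widehat p^t)$. Let $\bar p_{k+1}$ be the average of their distributions $\widehat p^t$. This rule uses only the estimates $\mu^t$, so Lemma 4 applies and gives privacy.

**Analysis** Work on the event of Lemma 4. Call episode $t$ *ordinary* if $i_t\notin U$. Let $N_k$ count the other episodes in epoch $k$, so that $\sum_kN_k\le\overline mE$.

Put $e_t=\sqrt2\,h_{p^t}(M^\star,\overline M^t)$. This bounds $h_p(M^\star,\overline M^t)$ for both $p=\widehat p^t$ and $p=\bar p_k$. By (4), convexity of $D_{\rm H}^2$ and Cauchy–Schwarz, the ordinary episodes of epoch $k$ satisfy

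$$\sum_te_t^2\le2E=n_k\zeta_k^2/4,\qquad\sum_te_t\le n_k\zeta_k/2.\tag{13}$$

The total binarized reward $\sum_hb_h$ has second moment at most $2$ under every model and every mixture. Cauchy–Schwarz then gives

$$|f^{M^\star}(p)-\bar f^t(p)|\le\sqrt8\,e_t\le3e_t\quad\text{for }p\in\{\widehat p^t,\bar p_k\}.\tag{14}$$

Let $s_k=\mathrm{gap}^{M^\star}(\bar p_k)$. The mixture $\overline M^t$ is itself feasible in the constrained DEC, so $\bar f^t(\widehat p^t)\ge\bar f^t(\bar p_k)-\Delta_k$. By (14), $\mathrm{gap}^{M^\star}(\widehat p^t)\le s_k+\Delta_k+6e_t$. Using (13), the regret in epoch $k$ is at most

$$N_k+n_k(s_k+3\Delta_k).\tag{15}$$

We claim that after every complete epoch,

$$s_{k+1}\le7\Delta_k+4N_k/n_k.\tag{16}$$

This is trivial if $N_k>n_k/4$. Otherwise, by (13), at least half of the episodes are ordinary and have $e_t\le\zeta_k$. In each of these, $M^\star$ is feasible, so

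$$\bar f^t(\widehat p^t)\ge\max_\pi f^{M^\star}(\pi)-\Delta_k-3\zeta_k .$$

The same inequality therefore holds in every selected episode. By (14), each selected ordinary episode has $\mathrm{gap}^{M^\star}(\widehat p^t)\le\Delta_k+3\zeta_k+3e_t$. Averaging and using (13) gives $s_{k+1}\le\Delta_k+6\zeta_k+2N_k/n_k$, which proves (16).

Summing (15) and using (16) yields

$$\mathbf{Reg}\le1+17\sum_kn_k\Delta_k+9\,\overline mE .$$

Since $\sum_kn_k\zeta_k\le C\sqrt{TE}$, the theorem follows. $\square$
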